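\documentclass[12pt]{article}
\usepackage[a4paper,margin=2.5cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumerate,natbib,hyperref}
\numberwithin{equation}{section}

\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\RR}{\mathbb{R}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\cM}{\mathfrak{M}}
\newcommand{\cQ}{\mathfrak{Q}}
\newcommand{\ind}[1]{\mathbf{1}_{#1}}
\newcommand{\vd}{\,\mathrm{d}}
\newcommand{\convp}{\xrightarrow[N\to\infty]{\PP}}
\DeclareMathOperator{\diag}{diag}

\begin{document}

\title{Drift estimation of the discretely observed threshold Ornstein-Uhlenbeck process: a short proof without hitting times}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\noindent
Mazzonetto and Pigato proved that the (quasi) maximum likelihood estimator of the drift of a stationary threshold Ornstein-Uhlenbeck process is consistent and asymptotically normal in long time and high frequency. Their proof handles the discontinuity of the coefficients through the laws of hitting times. We give a short proof of the whole theorem, including stable convergence and the local asymptotic normality expansion. The hitting time analysis is replaced by the expectation of a single identity for the absolute value, in which two terms cancel by stationarity. The same proof covers irregular grids and several thresholds.
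\end{abstract}

\bigskip
\noindent\textbf{AMS 2010:} primary: 62M05; secondary: 62F12; 60J60.

\section{Introduction}

Fix a threshold $r\in\RR$ and write $I_+=[r,\infty)$ and $I_-=(-\infty,r)$. The threshold Ornstein-Uhlenbeck (OU) process solves
\begin{equation}\label{eq:sde}
X_t=X_0+\int_0^t\sigma(X_s)\vd W_s+\int_0^t\big(b(X_s)-a(X_s)X_s\big)\vd s,\qquad t\ge0,
\end{equation}
where $a$, $b$ and $\sigma$ take constant values $a_\pm$, $b_\pm$ and $\sigma_\pm>0$ on $I_\pm$, and $W$ is a Brownian motion independent of $X_0$. The equation has a unique strong solution \citep{legall}, which is ergodic when
\begin{equation}\label{eq:erg}
\big[a_+>0\ \text{ or }\ (a_+=0,\ b_+<0)\big]
\quad\text{and}\quad
\big[a_->0\ \text{ or }\ (a_-=0,\ b_->0)\big].
\end{equation}

Suppose that the stationary process is observed up to time $T_N\to\infty$ on a grid of mesh $\Delta_N\to0$. The main theorem of \citet[Theorem~2]{MP} says that the discretized (quasi) maximum likelihood estimator of $(a_\pm,b_\pm)$ is consistent. If $T_N\Delta_N\to0$, it also gives a stable central limit theorem (CLT) with speed $\sqrt{T_N}$ and a local asymptotic normality (LAN) expansion. The purpose of this note is to give a simpler proof of that result, restated as Theorem~\ref{th:main} below.

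The difficulty lies in the event $E_h$ that $X_0$ and $X_h$ are on different sides of $r$. To reach the condition $T_N\Delta_N\to0$, one wants $\PP(E_h)=O(\sqrt h)$ without even a logarithmic loss. We read this bound from the identity
\[
2|X_h-r|\ind{E_h}=|X_h-r|-|X_0-r|-\varepsilon\,(X_h-X_0),
\qquad \varepsilon=\pm1\ \text{ on }\{X_0\in I_\pm\}.
\]
In expectation, the first two terms on the right cancel, and only the drift contributes to the third. So the left side has mean $O(h)$. Since $X_h$ has a bounded density, Markov's inequality gives the bound. Writing the estimator as the solution of a linear system then lets one inequality control all the discretization errors.

\paragraph{Literature review.}
Drift estimation for continuously observed threshold diffusions is studied by \citet{SC} and \citet{LP}. The closest work is \citep{MP}, to which the estimator and the theorem are due; we follow the numbering of its arXiv version, and compare the proofs in Remark~\ref{rem:compare}. \citet{HZ} study the same estimator with several regimes through pathwise bounds on the increments. They assume constant volatility, positive outer coefficients $a_\pm$ and $T_N\Delta_N\log\log(1/\Delta_N)\to0$, so their statement does not contain Theorem~\ref{th:main}. \citet{MN} obtain analogous results for stationary threshold CKLS processes under $T_N\Delta_N\to0$; for that paper we rely on the account of \citet{Ning} and have not examined the proofs.

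Several of our ingredients are known. Splitting the estimation error into a martingale and a drift remainder is standard for discretely observed diffusions, see \citep{FZ} and, with thresholds, \citep{HZ}. The identity above is one step of the discrete Tanaka formula. It appears in \citep[proof of Lemma~5]{MP}, where it serves to approximate local time on a fixed horizon. Square-root bounds for sign changes occur in the analysis of Euler schemes with discontinuous drift \citep{MY}, and have an analytic counterpart in the bounds of \citet{Ledoux} on the flow of heat across a boundary. The point of this note is that averaging the Tanaka identity under the stationary law yields such a bound at once, with no information on the transition law.

\paragraph{Outline.}
Section~\ref{sec:main} defines the estimator and states the theorem. The proof is in Section~\ref{sec:proofs}, and Section~\ref{sec:multi} extends it to several thresholds. The fixed-horizon result \citep[Theorem~3]{MP} is a separate statement, which we do not discuss.

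\section{(Quasi) maximum likelihood estimation}\label{sec:main}

Vectors are columns, and $|\cdot|$ is the Euclidean norm of a vector or a matrix. Set
\[
\theta:=(a_+,b_+,a_-,b_-)^\top,\qquad
f(x):=\big(-x\ind{I_+}(x),\ \ind{I_+}(x),\ -x\ind{I_-}(x),\ \ind{I_-}(x)\big)^\top,
\]
and $D:=\diag(\sigma_+^{-2},\sigma_+^{-2},\sigma_-^{-2},\sigma_-^{-2})$. Then
\begin{equation}\label{eq:linear}
\mathrm{d}X_t=\theta\cdot f(X_t)\vd t+\sigma(X_t)\vd W_t
\qquad\text{and}\qquad
f(x)/\sigma(x)^2=Df(x).
\end{equation}

\subsection{The estimator from discrete observations}

For each $N$, take a deterministic grid $0=t_0<\dots<t_N=T_N$, depending on $N$, with mesh $\Delta_N:=\max_k(t_{k+1}-t_k)$. Let
\[
\cM_N:=\sum_{k=0}^{N-1}f(X_{t_k})(X_{t_{k+1}}-X_{t_k}),\qquad
\cQ_N:=\sum_{k=0}^{N-1}f(X_{t_k})f(X_{t_k})^\top(t_{k+1}-t_k).
\]
In view of \eqref{eq:linear}, the discretized quasi-likelihood and likelihood of \citep{MP} are, for $\vartheta\in\RR^4$,
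\begin{equation}\label{eq:lik}
\Lambda_N(\vartheta)=\vartheta\cdot\cM_N-\tfrac12\,\vartheta\cdot\cQ_N\vartheta,
\qquad
G_N(\vartheta)=\exp\big(\vartheta\cdot D\cM_N-\tfrac12\,\vartheta\cdot D\cQ_N\vartheta\big).
\end{equation}
The estimator $\widehat\theta_N=(\widehat a^+_N,\widehat b^+_N,\widehat a^-_N,\widehat b^-_N)^\top$ is the solution of least norm of
\begin{equation}\label{eq:normal}
\cQ_N\widehat\theta_N=\cM_N .
\end{equation}
A solution exists because the range of $\cQ_N$ is the span of the vectors $f(X_{t_k})$, $k<N$.

\begin{remark}
Let $\cM^{\pm,m}$ and $\cQ^{\pm,m}$ be the sums over $k<N$ of $X_{t_k}^m\ind{I_\pm}(X_{t_k})$, weighted by $X_{t_{k+1}}-X_{t_k}$ and by $t_{k+1}-t_k$ respectively. If $\cQ_N$ is invertible, inverting its two diagonal blocks gives the formula of \citep{MP}:
\[
\widehat a^\pm_N=\frac{\cM^{\pm,0}\cQ^{\pm,1}-\cQ^{\pm,0}\cM^{\pm,1}}{\cQ^{\pm,0}\cQ^{\pm,2}-(\cQ^{\pm,1})^2},
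\qquad
\widehat b^\pm_N=\frac{\cM^{\pm,0}\cQ^{\pm,2}-\cQ^{\pm,1}\cM^{\pm,1}}{\cQ^{\pm,0}\cQ^{\pm,2}-(\cQ^{\pm,1})^2}.
\]
Definition \eqref{eq:normal} also covers vanishing denominators. An observation exactly equal to $r$, a null event for the stationary process, is counted in $I_+$ only, as in the coefficients.
\end{remark}

\subsection{Asymptotics in long time and high frequency}

Under \eqref{eq:erg}, let $\mu$ be the stationary distribution, given in \eqref{eq:density} below, and put
\[
\Gamma_\pm:=\int_{I_\pm}\begin{pmatrix}x^2&-x\\-x&1\end{pmatrix}\mu(\mathrm{d}x),\qquad
\overline Q:=\int ff^\top\vd\mu=\begin{pmatrix}\Gamma_+&0\\0&\Gamma_-\end{pmatrix},\qquad
\Gamma:=D\overline Q=\overline QD .
\]

\begin{theorem}[Mazzonetto and Pigato]\label{th:main}
\leavevmode
\begin{enumerate}[i)]
\item\label{it:max} For every $N$, both $G_N$ and $\Lambda_N$ attain their maximum at $\widehat\theta_N$.
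\end{enumerate}
Suppose further that \eqref{eq:erg} holds, that $X_0$ has law $\mu$, and that $T_N\to\infty$ and $\Delta_N\to0$.
\begin{enumerate}[i)]
\setcounter{enumi}{1}
\item\label{it:lln} The matrix $\cQ_N$ is invertible with probability tending to one, and $\widehat\theta_N\to\theta$ in probability.
\item\label{it:clt} If $T_N\Delta_N\to0$, then
\[
\sqrt{T_N}\,(\widehat\theta_N-\theta)\xrightarrow[N\to\infty]{\mathrm{stably}}\begin{pmatrix}\mathcal N^+\\ \mathcal N^-\end{pmatrix},
\]
where $\mathcal N^\pm$ is a centered Gaussian vector with covariance $\sigma_\pm^2\Gamma_\pm^{-1}$, and $\mathcal N^+$, $\mathcal N^-$ and $X$ are independent.
\item\label{it:lan} Let $A_T:=T^{-1/2}\int_0^T\sigma(X_t)^{-1}f(X_t)\vd W_t$. Then $A_T$ converges in law to $\mathcal N(0,\Gamma)$ as $T\to\infty$. If $T_N\Delta_N\to0$, then, uniformly for $u$ in bounded subsets of $\RR^4$,
\[
\log\frac{G_N(\theta+u/\sqrt{T_N})}{G_N(\theta)}-\Big(u\cdot A_{T_N}-\frac12\,u\cdot\Gamma u\Big)\convp0 .
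\]
\end{enumerate}
\end{theorem}

\begin{remark}\label{rem:stable}
All stable limits here are independent of the original probability space. Thus $Z_N\to Z$ stably means that $Z_N\to Z$ in law under $\PP(\,\cdot\mid B)$, with the same limit law, for every event $B$ of positive probability. In particular, Slutsky's lemma applies to this convergence.
\end{remark}

\begin{remark}[Comparison with the original proof]\label{rem:compare}
The proof in \citep{MP} first treats the estimator from continuous observations, and then compares the two explicit quotients by means of Lemma~4 of that paper. That lemma uses conditional moment bounds from a stochastic Gronwall inequality. It also integrates hitting time distributions against $\mu$: those of the OU process if $a_\pm>0$, and those of drifted Brownian motion if $a_\pm=0$. Several thresholds require a further argument with exit times. None of these steps is needed below. We keep only the ergodic theorem and the martingale CLT, which the original proof uses as well and which involve no discretization.
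\end{remark}

\appendix
\section{Proofs}\label{sec:proofs}

\subsection{The stationary regime of the process}

We use two classical results.
\begin{itemize}
\item \emph{Ergodic theorem} \citep[Sections~V.53--54]{RW}. Consider a regular diffusion $X$ on $\RR$ whose scale function maps onto $\RR$ and whose speed measure is finite. The normalized speed measure $\mu$ is invariant, and $T^{-1}\int_0^Tg(X_t)\vd t\to\int g\vd\mu$ a.s.\ for every $g\in L^1(\mu)$.
\item \emph{Martingale CLT} (a special case of \citealp[Theorem~2.2]{CP}). Let $M$ be a continuous vector martingale with $M_0=0$, such that $\langle M\rangle_T/T$ converges in probability to a deterministic matrix $V$. Then $M_T/\sqrt T$ converges stably to an independent $\mathcal N(0,V)$ vector.
\end{itemize}
The speed measure of \eqref{eq:sde} has density proportional to
\begin{equation}\label{eq:density}
p(x):=\frac{\kappa}{\sigma(x)^2}\exp\Big(\int_r^x\frac{2\,\theta\cdot f(y)}{\sigma(y)^2}\vd y\Big),\qquad\kappa>0,
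\end{equation}
and the scale function has derivative proportional to $1/(\sigma^2p)$. On $I_\pm$, the function $p$ is a positive multiple of $\exp((2b_\pm x-a_\pm x^2)/\sigma_\pm^2)$. Under \eqref{eq:erg} it is therefore bounded and decays at least exponentially at both ends. So the ergodic theorem applies, with $\mu(\mathrm{d}x)=p(x)\vd x$ for the normalizing choice of $\kappa$, and $\mu$ has finite moments. The matrix $\overline Q$ is positive definite: for $v\ne0$, the function $v\cdot f$ is affine and not identically zero on one of $I_\pm$, so $\int(v\cdot f)^2\vd\mu>0$.

Let $X_0$ have law $\mu$, so that $X$ is stationary, and define
\[
Q_T:=\int_0^Tf(X_t)f(X_t)^\top\vd t,\qquad M_T:=\int_0^Tf(X_t)\sigma(X_t)\vd W_t .
\]
Then $M$ is a square-integrable martingale, and $\langle M\rangle_T=D^{-1}Q_T$ by \eqref{eq:linear}. The two results above give
\begin{equation}\label{eq:classical}
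\frac{Q_T}{T}\xrightarrow[T\to\infty]{\mathrm{a.s.}}\overline Q,
\qquad
\frac{M_T}{\sqrt T}\xrightarrow[T\to\infty]{\mathrm{stably}}Z\sim\mathcal N(0,D^{-1}\overline Q).
\end{equation}

\subsection{Proof of Theorem~\ref{th:main}}\label{sec:reduction}

\begin{proof}[Proof of Item~\eqref{it:max}]
The matrices $\cQ_N$ and $D\cQ_N$ are sums of positive multiples of the matrices $f(X_{t_k})f(X_{t_k})^\top$, so $\Lambda_N$ and $\log G_N$ are concave. Their gradients $\cM_N-\cQ_N\vartheta$ and $D(\cM_N-\cQ_N\vartheta)$ vanish at $\vartheta=\widehat\theta_N$.
\end{proof}

From now on \eqref{eq:erg} holds and $X$ is stationary. The letter $C$ denotes constants that depend only on $r,a_\pm,b_\pm,\sigma_\pm$. The remaining items follow from one estimate, proved in Section~\ref{sec:lemma}.

\begin{lemma}\label{lem:key}
Let $\rho(x,y):=(|f(x)|+|f(y)|)\,|f(x)-f(y)|$. Then
\[
\EE[\rho(X_0,X_h)]\le C\sqrt h\qquad\text{for all }h\in[0,1].
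\]
\end{lemma}

\begin{proof}[Proof of Items~\eqref{it:lln}--\eqref{it:lan}]
Write $T=T_N$ and take $N$ so large that $\Delta_N\le1$. For $t\in[t_k,t_{k+1})$, put
\[
F_t:=f(X_t),\qquad \bar F_t:=f(X_{t_k}),\qquad \rho_t:=\rho(X_{t_k},X_t).
\]
By stationarity and Lemma~\ref{lem:key}, $\EE[\rho_t]\le C\sqrt{\Delta_N}$. Let $S_N:=\cM_N-\cQ_N\theta$. Since $\cM_N=\int_0^T\bar F_t\vd X_t$ and $\cQ_N=\int_0^T\bar F_t\bar F_t^\top\vd t$, we obtain from \eqref{eq:linear}
\begin{align*}
\cQ_N-Q_T&=\int_0^T\big(\bar F_t(\bar F_t-F_t)^\top+(\bar F_t-F_t)F_t^\top\big)\vd t,\\
S_N-M_T&=\int_0^T\bar F_t(F_t-\bar F_t)^\top\theta\vd t+\int_0^T(\bar F_t-F_t)\,\sigma(X_t)\vd W_t .
\end{align*}
The two $\mathrm{d}t$ integrands have norm at most $\rho_t$ and $|\theta|\rho_t$ respectively. For the stochastic integral we use $|\bar F_t-F_t|^2\le\rho_t$ and the It\^o isometry. This gives
\begin{equation}\label{eq:errors}
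\frac{\EE|\cQ_N-Q_T|}{T}\le C\sqrt{\Delta_N},
\qquad
\frac{\EE|S_N-M_T|}{\sqrt T}\le C\big(\sqrt{T\Delta_N}+\Delta_N^{1/4}\big).
\end{equation}

By \eqref{eq:classical} and \eqref{eq:errors}, $\cQ_N/T\to\overline Q$ and $S_N/T\to0$ in probability. Hence $\cQ_N$ is invertible with probability tending to one, and on that event \eqref{eq:normal} reads
\begin{equation}\label{eq:error}
\widehat\theta_N-\theta=(\cQ_N/T)^{-1}\,S_N/T .
\end{equation}
This proves Item~\eqref{it:lln}.

Suppose now that $T\Delta_N\to0$. Then $(S_N-M_T)/\sqrt T\to0$ in probability by \eqref{eq:errors}. By \eqref{eq:classical}, \eqref{eq:error} and Remark~\ref{rem:stable}, $\sqrt T(\widehat\theta_N-\theta)$ converges stably to $\overline Q^{-1}Z$. This vector has covariance $\overline Q^{-1}D^{-1}=\diag(\sigma_+^2\Gamma_+^{-1},\sigma_-^2\Gamma_-^{-1})$, which proves Item~\eqref{it:clt}.

Finally, $A_T=DM_T/\sqrt T$ converges in law to $DZ\sim\mathcal N(0,\Gamma)$, and \eqref{eq:lik} gives exactly
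\[
\log\frac{G_N(\theta+u/\sqrt T)}{G_N(\theta)}-\Big(u\cdot A_T-\frac12\,u\cdot\Gamma u\Big)
=u\cdot D\,\frac{S_N-M_T}{\sqrt T}-\frac12\,u\cdot D\Big(\frac{\cQ_N}{T}-\overline Q\Big)u .
\]
Both terms on the right tend to zero in probability, uniformly for bounded $u$. This proves Item~\eqref{it:lan}.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:key}}\label{sec:lemma}

Let $h\in(0,1]$, and let $E_h$ be the event that one of $X_0$, $X_h$ lies in $I_+$ and the other in $I_-$.

\medskip\noindent
\emph{Step 1} (The crossing probability). Let $\varepsilon:=\pm1$ on $\{X_0\in I_\pm\}$. Then $\varepsilon(X_0-r)=|X_0-r|$ and $\varepsilon(X_h-r)=|X_h-r|(1-2\,\ind{E_h})$. Subtracting, we get
\[
2|X_h-r|\ind{E_h}=|X_h-r|-|X_0-r|-\varepsilon\,(X_h-X_0).
\]
By stationarity, $\EE|X_h-r|=\EE|X_0-r|<\infty$. Since $\varepsilon$ is known at time $0$ and $\sigma$ is bounded, $\varepsilon\int_0^h\sigma(X_s)\vd W_s$ has mean zero. Therefore
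\[
2\,\EE\big[|X_h-r|\ind{E_h}\big]=-\int_0^h\EE[\varepsilon\,\theta\cdot f(X_s)]\vd s\le h\,\EE|\theta\cdot f(X_0)|.
\]
As $X_h$ has the bounded density $p$, it follows that
\begin{equation}\label{eq:cross}
\PP(E_h)\le\PP\big(|X_h-r|\le\sqrt h\big)+\frac{\EE[|X_h-r|\ind{E_h}]}{\sqrt h}
\le\Big(2\|p\|_\infty+\frac12\,\EE|\theta\cdot f(X_0)|\Big)\sqrt h .
\end{equation}

\medskip\noindent
\emph{Step 2} (Conclusion). We always have $|f(x)|+|f(y)|\le2+|x|+|y|$. If $x$ and $y$ are on the same side of $r$, then $|f(x)-f(y)|=|x-y|$. If they are on different sides, then $|x|+|y|\le2|r|+|x-y|$, so that $\rho(x,y)\le(c+|x-y|)^2$ with $c:=2+2|r|$. In both cases,
\begin{equation}\label{eq:pointwise}
\rho(X_0,X_h)\le(2+|X_0|+|X_h|)\,|X_h-X_0|+2|X_h-X_0|^2+2c^2\ind{E_h}.
\end{equation}
By \eqref{eq:linear}, Minkowski's inequality, stationarity and the It\^o isometry,
\[
\|X_h-X_0\|_{L^2}\le h\,\|\theta\cdot f(X_0)\|_{L^2}+\sqrt h\,\|\sigma\|_\infty\le C\sqrt h .
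\]
With the Cauchy-Schwarz inequality, this shows that the first two terms on the right of \eqref{eq:pointwise} have mean at most $C\sqrt h$. So does the third, by \eqref{eq:cross}. \qed

\section{The multi-threshold Ornstein-Uhlenbeck process}\label{sec:multi}

Let $r_1<\dots<r_d$ divide the line into the intervals $I_0=(-\infty,r_1)$, $I_j=[r_j,r_{j+1})$ for $0<j<d$, and $I_d=[r_d,\infty)$. Let the coefficients of \eqref{eq:sde} equal $a_j,b_j\in\RR$ and $\sigma_j>0$ on $I_j$. Condition \eqref{eq:erg} is imposed on $(a_-,b_-):=(a_0,b_0)$ and $(a_+,b_+):=(a_d,b_d)$ only. Define $\theta$, $f$, $D$ and $\overline Q$ as in Section~\ref{sec:main}, with one block of size two for each interval, and call $\Gamma_j$ the blocks of $\overline Q$. We recover \citep[Theorem~5]{MP}.

\begin{theorem}
Theorem~\ref{th:main} holds in this setting, with $\RR^{2d+2}$ in place of $\RR^4$. The limit in Item~\eqref{it:clt} consists of $d+1$ independent centered Gaussian vectors, independent of $X$, with covariances $\sigma_j^2\Gamma_j^{-1}$.
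\end{theorem}

\begin{proof}
The density \eqref{eq:density}, with $r=r_1$, is positive and locally bounded, and its tails have the same form as before. Hence it is bounded, $\overline Q$ is positive definite, and \eqref{eq:classical} holds.

Step~1 of Section~\ref{sec:lemma} uses no property of the level $r$, so \eqref{eq:cross} bounds the probability of the crossing event at each $r_j$. Two points in different intervals are separated by some $r_j$. Thus \eqref{eq:pointwise} holds with $c=2+2\max_j|r_j|$ and with $E_h$ the union of the $d$ crossing events. This gives Lemma~\ref{lem:key}, and Section~\ref{sec:reduction} applies unchanged.
\end{proof}

\end{document}
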